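\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Null}{Null}

\title{Line Search Sequential Quadratic Methods with Exact Hessians:\\ Which Dual Step Sizes Guarantee Global Convergence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study line search sequential quadratic programming methods for equality constrained optimization that use the exact Hessian of the Lagrangian and take their multipliers from the subproblem. Global convergence results for such methods assume that the Hessians, or the multipliers, stay bounded. We show that this assumption cannot be dropped. On a well-posed problem in three variables, and from an open set of starting points, the line search accepts every full Newton step, yet the iterates approach a cycle of two feasible non-stationary points. We then strengthen the sufficient decrease condition by a multiple of the squared step length and let the dual step size be a function $b(\alpha)$ of the primal step size $\alpha$. The resulting method is globally convergent, with no boundedness assumption on the multipliers, if and only if $b(0)=0$ and $b'(0)\in\{0,1\}$. Thus the dual step sizes $\alpha$ and $\alpha^2$ are safe, while their average and the full dual step are not. With a safe rule and a standard second-order condition, the method eventually takes unit steps and converges quadratically.
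\end{abstract}

\section{Introduction}

We consider sequential quadratic programming (SQP) methods for the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
with $f:\R^n\to\R$ and $c:\R^n\to\R^m$ of class $C^2$. In its original form \cite{Wilson}, SQP is Newton's method for the optimality conditions. One linear system, built from the Hessian $W_k$ of the Lagrangian at $(x_k,y_k)$, yields both a primal step $d_k$ and a dual step $\delta_k$. Berahas, Bollapragada and Shi \cite{BBS} globalize this iteration through a modified line search on the $\ell_1$-merit function. They damp the primal step and keep the dual step at full length,
\[
x_{k+1}=x_k+\alpha_kd_k,\qquad y_{k+1}=y_k+\delta_k,
\]
and their main theorem gives global and superlinear convergence, provided that $\{W_k\}$ is bounded \cite[Assumption 4.1]{BBS}.

The user has no control over this proviso. The multiplier $y_k$ determines $W_k$, which determines $y_{k+1}$, and the merit function depends on neither. The proviso also hides any effect of the mismatch between the two step sizes. We therefore consider the update
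\begin{equation}\label{eq.update}
x_{k+1}=x_k+\alpha_kd_k,\qquad y_{k+1}=y_k+b(\alpha_k)\,\delta_k,
\end{equation}
and ask: \emph{for which functions $b$ is the method globally convergent when nothing is assumed about the size of $y_k$ or $W_k$?}

With the classical line search, or with that of \cite{BBS}, no rule with $b(1)=1$ works. After a small change in the sufficient decrease condition, a smooth rule works exactly when
\begin{equation}\label{eq.safe}
b(0)=0\quad\text{and}\quad b'(0)\in\{0,1\}.
\end{equation}

\subsection{Background and Related Work}

The global theory of line search SQP goes back to Han \cite{Han}. It requires bounded matrices $W_k$, as do the later analyses of filter \cite{WB05}, inexact \cite{BCN} and stochastic \cite{BCRZ} methods. Solodov \cite{Solodov} removes the boundedness assumptions on the primal and dual sequences for convex bounded feasible sets, but still works with bounded matrices. Recent analyses assume outright that the dual iterates are bounded \cite{HNMK,GNMN}. In \cite{GNMN} this is supported by a proof that the subproblem multipliers are bounded when the primal iterates converge to a regular feasible point. Both $b(\alpha)=\alpha$ \cite[Algorithm 18.3]{NW} and $b\equiv1$ \cite{BBS} are in use, and we know of no global convergence result that separates them.

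One can force boundedness by giving up the Newton multipliers. Least-squares estimates do this at the cost of a second linear system. Truncation at a fixed level does it too, but can lose the fast local rate when the optimal multiplier exceeds that level. Our subject is the Newton iteration itself. The closest idea that we know is due to Haeser, Hinder and Ye \cite{HHY}. They show that interior point methods keep their multipliers bounded near certain degenerate solutions if infeasibility and complementarity are reduced at the same rate. They assume that the primal sequence converges, and their difficulty is an unbounded set of optimal multipliers. In our examples the optimal multiplier is unique, and convergence is what is at stake.

The known failures of Newton-type line search methods have other causes. These include penalty parameters that are allowed to decrease \cite{Chamberlain}, linearized constraints that are inconsistent with bounds \cite{WB00}, and Jacobians or Hessians that become singular \cite{BMN}. None of these is present in our examples.

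\subsection{Summary of Contributions}

\begin{itemize}
\item We construct a problem on which exact-Hessian line search SQP cycles (Theorem~\ref{thm.cycle}). The objective is a squared distance, the feasible set is a line, the Jacobian has uniformly full rank, and all reduced Hessians that are encountered are uniformly positive definite. The failure occurs for the classical method and for the method of \cite{BBS}, with zero or least-squares initial multipliers.
\item We strengthen the line search and prove that, under \eqref{eq.safe}, the multipliers stay bounded and the method is globally and quadratically convergent (Theorems~\ref{thm.bounded}--\ref{thm.local}). Nonconvex problems and standard Hessian shifts are covered. To our knowledge, this is the first such guarantee for an $\ell_1$ line search SQP method with exact Hessians and unsafeguarded subproblem multipliers.
\item We prove that \eqref{eq.safe} is also necessary, and that for problems with a single constraint the exact condition is $b(0)=0$ (Theorem~\ref{thm.main}).
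\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec.classical} recalls the classical method and gives the cycling example. Section~\ref{sec.prelim} contains our assumption and basic estimates. The strengthened method is stated in Section~\ref{sec.method} and analyzed in Section~\ref{sec.analysis}. Section~\ref{sec.necessity} treats the rules that violate \eqref{eq.safe}, and Section~\ref{sec.final} concludes.

\subsection{Notation}

We largely follow \cite{BBS}. Norms without a subscript are Euclidean. We write $f_k$, $g_k$ and $H_k$ for the value, gradient and Hessian of $f$ at $x_k$, and $c_k$ and $J_k$ for the value and Jacobian of $c$ there. The Lagrangian is $\Lag(x,y)=f(x)+y^Tc(x)$, and $\nabla_x\Lag_k=g_k+J_k^Ty_k$. A pair $w=(x,y)$ is \emph{stationary} if $\nabla_x\Lag(x,y)=0$ and $c(x)=0$, in which case we also call $x$ stationary. We set
\[
S_k=\sum_{i=1}^my_{k,i}\nabla^2c_i(x_k),\quad \Pi_k=J_k^T(J_kJ_k^T)^{-1}J_k,\quad s_k=\alpha_kd_k,\quad \beta_k=b(\alpha_k),\quad \omega_k=1+\|y_k\|.
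\]
A \emph{dual step rule} is a function $b\in C^2([0,1])$ such that $b(1)=1$ and $0<b(\alpha)\le1$ for $\alpha\in(0,1]$.

\section{Analysis of Classical Exact-Hessian SQP Methods}\label{sec.classical}

At iteration $k$, the search direction solves
\begin{equation}\label{eq.SQP}
\begin{bmatrix}W_k&J_k^T\\J_k&0\end{bmatrix}\begin{bmatrix}d_k\\\delta_k\end{bmatrix}=-\begin{bmatrix}g_k+J_k^Ty_k\\c_k\end{bmatrix},\qquad W_k=H_k+S_k+\lambda_kI.
\end{equation}
Given $\zeta>0$, the shift $\lambda_k\ge0$ ensures that
\begin{equation}\label{eq.zeta}
u^TW_ku\ge\zeta\|u\|^2\quad\text{for all }u\in\Null(J_k).
\end{equation}
We require that $\lambda_k=0$ whenever this value satisfies \eqref{eq.zeta}. Otherwise, any $\lambda_k\le\kappa_\lambda(\zeta+\|H_k+S_k\|)$ that satisfies \eqref{eq.zeta} may be used, where $\kappa_\lambda\ge1$ is fixed. The setting of \cite{BBS} is the one in which no shift is ever needed.

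The merit function and the reduction in its linear model are
\[
\phi(x,\tau)=\tau f(x)+\|c(x)\|_1,\qquad\Delta l_k=-\tau_kg_k^Td_k+\|c_k\|_1.
\]
The merit parameter is updated as in \cite{BBS,BCRZ}. Given $\tau_{-1}>0$ and $\sigma,\epsilon_\tau\in(0,1)$, let
\begin{equation}\label{eq.tau}
\tau_k^{\rm trial}=\frac{(1-\sigma)\|c_k\|_1}{g_k^Td_k+\max\{d_k^TW_kd_k,0\}},\qquad
\tau_k=\begin{cases}\tau_{k-1}&\text{if }\tau_{k-1}\le\tau_k^{\rm trial},\\(1-\epsilon_\tau)\tau_k^{\rm trial}&\text{otherwise},\end{cases}
\end{equation}
where $\tau_k^{\rm trial}=\infty$ if the denominator is not positive. The denominator vanishes when $c_k=0$. Hence $\{\tau_k\}$ is positive and nonincreasing, and
\begin{equation}\label{eq.Deltal}
\Delta l_k\ge\tau_k\max\{d_k^TW_kd_k,0\}+\sigma\|c_k\|_1.
\end{equation}
The classical method backtracks from $\alpha=1$ until
\begin{equation}\label{eq.armijo}
\phi(x_k+\alpha d_k,\tau_k)\le\phi(x_k,\tau_k)-\eta\alpha\Delta l_k.
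\end{equation}
The method of \cite{BBS} departs from it only at iterations where $\alpha=1$ violates \eqref{eq.armijo}. The next theorem therefore applies to both methods, with every dual step rule.

\begin{theorem}\label{thm.cycle}
Let $\zeta>0$, $\sigma\in(0,1)$ and $\eta\in(0,\frac12)$. There is a $C^\infty$ problem with $n=3$ and $m=2$ in which the singular values of the Jacobian are bounded away from zero on $\R^3$, the feasible set is a line, and $f$ is a positive multiple of $\|x-x^*\|^2$ for a feasible $x^*$. For all $w_0$ in a nonempty open set $\mathcal U$, the iteration $w_{k+1}=w_k+(d_k,\delta_k)$ on this problem has the following properties.
\begin{itemize}
\item[(a)] $\lambda_k=0$ for all $k$.
\item[(b)] For all $k$, \eqref{eq.armijo} holds with $\alpha=1$ for every $\tau_k>0$ such that $\Delta l_k\ge\sigma\|c_k\|_1$.
\item[(c)] For all $k$, $\|c_{k+1}\|_1\le\frac12\|c_k\|_1$, and $f_{k+1}\le f_k+\eta g_k^Td_k$ if $g_k^Td_k\le0$.
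\item[(d)] $\{x_k\}$ is bounded and has exactly two accumulation points. Both are feasible, neither is stationary, and $\|y_k\|\to\infty$.
\end{itemize}
For some $x_0$, the set $\mathcal U$ contains both $(x_0,0)$ and $(x_0,\arg\min_y\|g_0+J_0^Ty\|)$.
\end{theorem}

The idea is that the multipliers grow exactly as fast as the constraint violation shrinks. Their product stays of order one, and it deflects the step along the feasible line forever.

\begin{proof}
\emph{Step 1: the problem.} Put $\bar\eta=\frac12-\eta$ and $R=8/\bar\eta$, and let $\epsilon,\rho>0$ be small. In this proof, the constants in $O(\cdot)$ do not depend on $\epsilon$, $\rho$ or $k$. Write $x=(u,v)$ with $u\in\R$ and $v=(v_a,v_b)$, write $y=(y_a,y_b)$, and define
\[
f(x)=u+\tfrac\epsilon2(u^2+\|v\|^2),\qquad c(x)=G(u)v.
\]
Within distance $\frac14$ of $u=0$, $u=1$ and $u=R$, respectively, let $G(u)$ equal
\[
\begin{bmatrix}2\rho&0\\q_0(u)&2/\rho\end{bmatrix},\qquad
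\begin{bmatrix}2/\rho&q_1(u)\\0&2\rho\end{bmatrix},\qquad
\begin{bmatrix}1&1/R+\rho(u-R)\\0&1\end{bmatrix},
\]
where $q_0$ and $q_1$ are the cubic polynomials with
\[
(q_0,q_0',q_0'',q_0''')(0)=(1,2,1,3),\qquad(q_1,q_1',q_1'',q_1''')(1)=(1,-2,3,-7).
\]
The matrices with positive determinant form a connected open set. So $G$ extends to a smooth function on $\R$ that has positive determinant and is constant for large $|u|$. The Jacobian $J=[\,G'v\ \ G\,]$ satisfies $JJ^T\succeq GG^T$, and the feasible set is the line $v=0$. Up to an additive constant, $f=\frac\epsilon2\|x-x^*\|^2$ with $x^*=(-1/\epsilon,0,0)$, and $x^*$ is the only stationary point.

\emph{Step 2: the Newton step.} We study the iteration without shifts and verify (a) at the end. Let $d^u$ be the $u$-component of the step, and let the subscript $+$ denote the next iterate. The system \eqref{eq.SQP} reads
\begin{gather*}
d^uG'v+Gv_+=0,\qquad\epsilon v_++d^uG'^Ty+G^Ty_+=0,\\
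1+\epsilon(u+d^u)+d^uy^TG''v+y^TG'(v_+-v)+y_+^TG'v=0.
\end{gather*}
Let $e=G^{-1}G'v$. The null space of $J$ is spanned by $Z=(1,-e)$, and
\[
h:=Z^T\nabla^2_{xx}\Lag\,Z=\epsilon(1+\|e\|^2)+y^TG''v-2y^TG'e.
\]
If $h\neq0$, elimination gives
\begin{equation}\label{eq.newton}
d^u=\frac{y^TG'v-1-\epsilon u}{h},\qquad v_+=-d^ue,\qquad G^Ty_+=-d^uG'^Ty-\epsilon v_+.
\end{equation}

\emph{Step 3: an attracting cycle.} Near $u=0$, put $t=v_a$ and $z=y_bv_a$. Near $u=1$, put $t=v_b$ and $z=y_av_b$. In both cases, put $\psi=\epsilon\rho^2t^2/4$ and call $(u,z,\psi)$ the \emph{state}. Near $u=0$ we have $e=(0,\rho q_0't/2)$ and $G'e=0$, so \eqref{eq.newton} gives
\[
v_+=(0,t_+),\qquad t_+=-\tfrac12\rho\,d^uq_0'\,t,\qquad2\rho\,y_{a,+}=-d^uq_0'y_b+\tfrac12\epsilon\rho\,q_0t_+.
\]
Near $u=1$ the same formulas hold with $q_1$ in place of $q_0$ and with the two components exchanged. Hence a step from near $u=j$ to near $u=1-j$, for $j\in\{0,1\}$, maps the state by
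\begin{gather*}
T_j(u,z,\psi)=\Big(u+d^u,\ \tfrac14(d^uq_j')^2(z+q_j\psi),\ \tfrac14\rho^2(d^uq_j')^2\psi\Big),\\
d^u=\frac{zq_j'-1-\epsilon u}{h},\qquad h=\epsilon+\psi\,(q_j')^2+zq_j''.
\end{gather*}
These formulas are smooth in $(u,z,\psi,\epsilon,\rho)$ near $(j,1,0,0,0)$. For $\epsilon=\rho=0$ we have $T_0(0,1,0)=(1,1,0)$ and $T_1(1,1,0)=(0,1,0)$. At these two points, the last row of the Jacobian of $T_j$ vanishes, and $\partial_ud^u=1-d^uq_j'''/q_j''$ and $\partial_zd^u=1/q_j''$. The $(u,z)$-blocks of the two Jacobians are therefore
\[
A_0=\begin{bmatrix}-1&1\\-3&3\end{bmatrix},\qquad A_1=\frac13\begin{bmatrix}-1&1\\-1&1\end{bmatrix}.
\]
Since $A_0A_1=0$, the Jacobian of $T_1\circ T_0$ at $(0,1,0)$ is nilpotent. Choose a norm on $\R^3$ in which it has operator norm less than $\frac12$, and fix a sufficiently small closed ball $\B$ around $(0,1,0)$. By continuity, for all small $\epsilon$ and $\rho$, the map $T_1\circ T_0$ is a contraction of $\B$ into itself, and
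\begin{equation}\label{eq.box}
|u-j|<\tfrac14,\quad\tfrac12\le q_j\le2,\quad|q_j'|\le3,\quad\tfrac12\le(-1)^jd^u\le2,\quad h\ge\tfrac12,\quad z\ge\tfrac12
\end{equation}
holds on $\B$ for $j=0$ and on $T_0(\B)$ for $j=1$.

\emph{Step 4: the first iteration.} Let $\xi=(R\epsilon)^{-1/2}$ and $x_0=(R,\,-(1+\epsilon R)\xi/\epsilon,\,\xi/\rho)$. Near $u=R$ we have $e=(\rho v_b,0)$, $G'e=0$ and $G''=0$. At $x_0$, therefore, $Z=(1,-\xi,0)$ and $g_0=(1+\epsilon R)Z+\epsilon v_b(0,0,1)$. Since $(0,0,1)$ is the gradient of the second constraint, the least-squares multiplier has $y_a=0$, as does the zero multiplier. For either choice $G'^Ty=0$, and \eqref{eq.newton} gives
\[
d^u=-R,\qquad v_1=(R\xi,0),\qquad y_1=(-\epsilon R\xi,\ \epsilon\xi).
\]
Thus $\epsilon\|v_1\|^2=R$, and the state of $w_1$ is $(0,1,R\rho^2/4)$, which is interior to $\B$ for small $\rho$. Let $\mathcal U$ be a bounded open neighborhood of these two starting points on which $|u_0-R|<\frac14$, the state of $w_1$ lies in $\B$, and $\frac34R\le\epsilon\|v_1\|^2\le2R$.

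\emph{Step 5: conclusions.} Let $w_0\in\mathcal U$. For $k\ge1$, the only nonzero component of $v_k$ is $t_k$, so $\|c_k\|_1=(2\rho+q_j)|t_k|$. Also $|t_{k+1}|\le3\rho|t_k|$ by \eqref{eq.box}. For $k=0$ we have $|t_1|\le(R+1)\rho|v_{0,b}|$ and $\|c_0\|_1\ge|v_{0,b}|$. Hence, for all $k$,
\begin{equation}\label{eq.shrink}
\|v_{k+1}\|=O(\rho)\|v_k\|,\qquad\|c_{k+1}\|_1=O(\rho)\|c_k\|_1.
\end{equation}
The states converge to a $2$-cycle, $v_k\to0$, and $\|y_k\|\,\|v_k\|\ge z_k\ge\frac12$ for $k\ge1$. This proves (d).

Let $D_k=f_{k+1}-f_k-\eta g_k^Td_k=(1-\eta)g_k^Td_k+\frac\epsilon2\|d_k\|^2$. For $\alpha=1$, condition \eqref{eq.armijo} has the two equivalent forms
\begin{equation}\label{eq.twoforms}
\tau_kD_k+\|c_{k+1}\|_1\le(1-\eta)\|c_k\|_1,\qquad\tfrac12\tau_k\epsilon\|d_k\|^2+\|c_{k+1}\|_1\le(1-\eta)\Delta l_k.
\end{equation}
By \eqref{eq.shrink}, the $v$-components contribute $-\epsilon(\bar\eta+O(\rho))\|v_k\|^2\le-\frac12\bar\eta\epsilon\|v_k\|^2$ to $D_k$. The $u$-component contributes $(1-\eta)(1+\epsilon u)d^u+\frac\epsilon2(d^u)^2$. For small $\epsilon$, this is negative when $k$ is even and at most $3$ when $k$ is odd. Since $\frac12\bar\eta\cdot\frac34R=3$, we obtain $D_k\le0$ for even $k$ and for $k=1$. The first form in \eqref{eq.twoforms} then holds by \eqref{eq.shrink}.

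For odd $k\ge3$ we have $\epsilon\|v_k\|^2=O(\rho)$, so $g_k^Td_k\ge\frac14$ and $\epsilon\|d_k\|^2=O(\epsilon+\rho)$. If $\Delta l_k\ge\sigma\|c_k\|_1$, then $\tau_k\le4\|c_k\|_1$. The left side of the second form is then $O(\epsilon+\rho)\|c_k\|_1\le(1-\eta)\sigma\|c_k\|_1$. This proves (b) and (c).

Now fix $\epsilon$ and $\rho$. The quotient $h/\|Z\|^2$ equals $\epsilon$ for $k=0$. For $k\ge1$ it is bounded away from zero, uniformly on $\mathcal U$, by \eqref{eq.box} and \eqref{eq.shrink}. Multiplying $f$ and $y_0$ by a constant $M>0$ multiplies this quotient and all $y_k$ by $M$. It leaves the primal iterates, properties (b)--(d), and the last assertion of the theorem unchanged. A large $M$ gives (a).
\end{proof}

\begin{remark}
Theorem~\ref{thm.cycle} does not contradict \cite{BBS}. It shows that the bound on $\{W_k\}$ in \cite[Assumption 4.1]{BBS} is not a consequence of the curvature bound in that assumption and of the conditions on the problem in \cite[Assumption 3.1]{BBS}. Second-order corrections and watchdog steps do not help, because the unit step is never rejected. By (c), the unit steps also pass the tests of the filter line search of \cite{WB05}, with infeasibility measure $\|c\|_1$ and any margin below $\frac12$.
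\end{remark}

\section{General Assumptions and Preliminaries}\label{sec.prelim}

Our only standing assumption concerns the region visited by the primal iterates.

\begin{assumption}\label{ass}
There are $\bar r>0$ and an open convex set $\X$ that contains $x_k+\alpha d_k$ for all $k$ and all $\alpha\in[0,1]$ with $\alpha\|d_k\|\le\bar r$. On $\X$, the functions $f$ and $c$ and their first and second derivatives are bounded, the second derivatives are Lipschitz continuous, and the Jacobian of $c$ has full row rank with singular values bounded away from zero.
\end{assumption}

This is implied by \cite[Assumption 3.1]{BBS}. It also holds whenever $\{x_k\}$ is bounded, $f$ and $c$ are $C^3$, and the Jacobian has full row rank everywhere. Here and in Section~\ref{sec.analysis}, the letter $C$ and the constants in $O(\cdot)$ are independent of $k$, and $C$ may change from line to line. The following lemma records the usual estimates, keeping track of their dependence on $\omega_k=1+\|y_k\|$.

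\begin{lemma}\label{lem.basic}
Suppose Assumption~\ref{ass} holds. Then $\|S_k\|+\lambda_k+\|W_k\|\le C\omega_k$, and
\begin{align}
\|\Pi_kd_k\|&\le C\|c_k\|,&\|d_k\|&\le C\big(\min\{1,\|\nabla_x\Lag_k\|\}+\omega_k\|c_k\|\big),\label{eq.d}\\
\|y_k+\delta_k\|&\le C(1+\omega_k\|d_k\|),&\|\delta_k\|&\le C\big(\|\nabla_x\Lag_k\|+\omega_k\|d_k\|\big).\label{eq.delta}
\end{align}
Moreover, if $\alpha\in[0,1]$ and $x_k+\alpha d_k\in\X$, then
\begin{equation}\label{eq.taylor}
\phi(x_k+\alpha d_k,\tau_k)\le\phi(x_k,\tau_k)-\alpha\Delta l_k+C\alpha^2\|d_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from the bound imposed on $\lambda_k$. Next, $\Pi_kd_k=-J_k^T(J_kJ_k^T)^{-1}c_k$. For $u_k=d_k-\Pi_kd_k$, \eqref{eq.SQP} and \eqref{eq.zeta} give
\[
\zeta\|u_k\|^2\le u_k^TW_ku_k=-u_k^T(\nabla_x\Lag_k+W_k\Pi_kd_k),
\]
and $u_k^T\nabla_x\Lag_k=u_k^Tg_k$. This proves \eqref{eq.d}. The bounds \eqref{eq.delta} follow from $J_k^T(y_k+\delta_k)=-g_k-W_kd_k$. Finally, \eqref{eq.taylor} follows from Taylor's theorem, $J_kd_k=-c_k$ and $\tau_k\le\tau_{-1}$.
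\end{proof}

\section{A Strengthened Line Search SQP Method}\label{sec.method}

In Theorem~\ref{thm.cycle}, the steps stay long while the decrease demanded by \eqref{eq.armijo} tends to zero. We exclude this by fixing $\mu>0$ and requiring
\begin{equation}\label{eq.strong}
\phi(x_k+\alpha d_k,\tau_k)\le\phi(x_k,\tau_k)-\eta\alpha\Delta l_k-\mu\alpha^2\|d_k\|^2.
\end{equation}
If $d_k\ne0$, then $\Delta l_k>0$ by \eqref{eq.zeta} and \eqref{eq.Deltal}, so \eqref{eq.strong} holds for all small $\alpha>0$.

\begin{algorithm}[ht]
\caption{Strengthened Line Search SQP}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$; $y_0\in\R^m$; a dual step rule $b$; $\mu,\zeta,\tau_{-1},\gamma_0>0$; $\eta,\sigma,\epsilon_\tau,\nu_\alpha,\nu_\gamma\in(0,1)$.
\For{$k=0,1,2,\dots$}
\State Choose $\lambda_k$ as in Section~\ref{sec.classical}, solve \eqref{eq.SQP}, and set $\tau_k$ by \eqref{eq.tau}.
\If{$\|d_k\|\le\gamma_k$}\label{line.test}
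\State Set $\alpha_k=1$ and $\gamma_{k+1}=\nu_\gamma\gamma_k$.
\Else
\State Let $\alpha_k$ be the largest $\alpha\in\{1,\nu_\alpha,\nu_\alpha^2,\dots\}$ that satisfies \eqref{eq.strong}, and set $\gamma_{k+1}=\gamma_k$.\label{line.search}
\EndIf
\State Update $(x_k,y_k)$ by \eqref{eq.update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The ingredients of Algorithm~\ref{alg} have the following origins and roles.
\begin{itemize}
\item \textbf{Quadratic term.} Terms of this kind are familiar from derivative-free line searches \cite{DGG}. What matters here is that the term is not multiplied by $\tau_k$, which is not known in advance to stay away from zero. It costs no evaluations, and $\mu$ may be arbitrarily small.
\item \textbf{Threshold (Line~\ref{line.test}).} The threshold $\gamma_k$ is adapted from \cite{BBS}, and its purpose is to avoid the Maratos effect. Below the threshold we accept the unit step without a test, as in the stabilization scheme of \cite{GLL}.
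\item \textbf{Multipliers.} These are never truncated, reset or re-estimated.
\end{itemize}
\end{remark}

\section{Convergence Analysis of the Strengthened Method}\label{sec.analysis}

The usual analysis begins by bounding $\tau_k$ away from zero, which needs bounded multipliers. We proceed in the opposite order, starting with what can be said without either bound.

\begin{lemma}\label{lem.sum}
Suppose Assumption~\ref{ass} holds for a run of Algorithm~\ref{alg}. Then $\sum_k\alpha_k\Delta l_k<\infty$, and the numbers $e_k:=\|s_k\|^2+\alpha_k\|c_k\|$ are summable.
\end{lemma}

\begin{proof}
Let $f_{\inf}$ be a lower bound for $f$ on $\X$, and put $\Psi_k=\tau_k(f_k-f_{\inf})+\|c_k\|_1\ge0$. Since $\tau_{k+1}\le\tau_k$, every iteration that uses Line~\ref{line.search} satisfies
\begin{equation}\label{eq.Psi}
\Psi_{k+1}\le\Psi_k-\eta\alpha_k\Delta l_k-\mu\|s_k\|^2.
\end{equation}
By \eqref{eq.taylor}, the other iterations satisfy \eqref{eq.Psi} with $C\gamma_k^2$ added on the right. These additions sum to at most $C\gamma_0^2/(1-\nu_\gamma^2)$. Now sum over $k$ and use \eqref{eq.Deltal}.
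\end{proof}

One iteration can change $y_k$ by a relative amount of order $\|s_k\|$, whereas Lemma~\ref{lem.sum} controls only $\sum_k\|s_k\|^2$. The first-order term must therefore be absent, or must cancel. It is absent when $b'(0)=0$. When $b'(0)=1$, it cancels against the change in the Jacobian.

\begin{theorem}\label{thm.bounded}
Suppose Assumption~\ref{ass} holds for a run of Algorithm~\ref{alg}. If $b(0)=0$, and either $b'(0)\in\{0,1\}$ or $m=1$, then $\{y_k\}$ is bounded.
\end{theorem}

\begin{proof}
Let $\theta=b'(0)\ge0$. In each case we find numbers $N_k\ge0$ such that $\omega_k\le C(1+N_k)$ and
\begin{equation}\label{eq.N}
N_{k+1}\le(1-\beta_k)N_k+C\beta_k+C\omega_k\big(\sqrt{\beta_k}\,\|s_k\|+e_k\big).
\end{equation}
This suffices. Indeed, by Young's inequality there is then a constant $C_1$ with
\[
1+N_{k+1}\le\big(1-\tfrac12\beta_k+C_1e_k\big)(1+N_k)+C_1\beta_k.
\]
So $U_k=\max\{1+N_k,2C_1\}$ satisfies $U_{k+1}\le(1+C_1e_k)U_k$, and $\{U_k\}$ is bounded by Lemma~\ref{lem.sum}.

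\emph{Case $\theta=0$.} Here $\beta_k\le C\alpha_k^2$, so $\beta_k\|d_k\|\le C\sqrt{\beta_k}\|s_k\|$. Since $y_{k+1}=(1-\beta_k)y_k+\beta_k(y_k+\delta_k)$, \eqref{eq.delta} gives \eqref{eq.N} with $N_k=\|y_k\|$.

\emph{Preparation for $\theta>0$.} The ratio $\theta_k=\beta_k/\alpha_k$ is now bounded above and away from zero, and $\theta_k=\theta+O(\alpha_k)$. Put
\[
E_k=\alpha_k+\omega_k(\alpha_k\|s_k\|+e_k).
\]
Since $\alpha_k\le C\beta_k\le C\sqrt{\beta_k}$, it is enough to prove that $N_{k+1}\le(1-\beta_k)N_k+CE_k$. By \eqref{eq.SQP},
\[
J_k^Ty_{k+1}=(1-\beta_k)J_k^Ty_k-\beta_kg_k-\theta_k(H_k+S_k+\lambda_kI)s_k.
\]
By \eqref{eq.d}, $\|H_ks_k\|\le C\alpha_k(1+\omega_k\|c_k\|)$ and $\lambda_k\|\Pi_ks_k\|\le C\omega_k\alpha_k\|c_k\|$. Both are $O(E_k)$, as are $\beta_kg_k$ and $(\theta_k-\theta)S_ks_k$. Multiplying by $\Pi_k$, we obtain
\begin{equation}\label{eq.transport}
J_k^Ty_{k+1}=(1-\beta_k)J_k^Ty_k-\theta\,\Pi_kS_ks_k+O(E_k).
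\end{equation}

\emph{Case $\theta=1$.} Let $N_k=\|J_k^Ty_k\|$. By \eqref{eq.delta}, $\|y_{k+1}-y_k\|\le C\omega_k(\alpha_k+\|s_k\|)$. Since the constraint Hessians are Lipschitz continuous,
\[
(J_{k+1}-J_k)^Ty_{k+1}=S_ks_k+O(\omega_k\|s_k\|^2)+O(\|s_k\|\,\|y_{k+1}-y_k\|)=S_ks_k+O(E_k).
\]
Adding this to \eqref{eq.transport} gives
\[
J_{k+1}^Ty_{k+1}=(1-\beta_k)J_k^Ty_k+(I-\Pi_k)S_ks_k+O(E_k).
\]
Now multiply by $\Pi_{k+1}$, which fixes the left side. We have $\|\Pi_{k+1}(I-\Pi_k)\|\le\|\Pi_{k+1}-\Pi_k\|\le C\|s_k\|$, so the middle term becomes $O(\omega_k\|s_k\|^2)=O(E_k)$. Taking norms completes this case.

\emph{Case $m=1$ and $\theta>0$.} Let $N_k=\|J_k\|^\theta|y_k|$ and $\chi_k=J_k\nabla^2c(x_k)s_k/\|J_k\|^2=O(\|s_k\|)$. The function $\|\nabla c\|^\theta$ has a Lipschitz continuous gradient on $\X$. This fact and \eqref{eq.transport} give
\[
\|J_{k+1}\|^\theta=\|J_k\|^\theta\big(1+\theta\chi_k+O(\|s_k\|^2)\big),\qquad y_{k+1}=(1-\beta_k-\theta\chi_k)y_k+O(E_k).
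\]
Since $\{s_k\}$ is bounded, the two factors in parentheses have product $1-\beta_k+O(\alpha_k\|s_k\|+\|s_k\|^2)$. Hence $N_{k+1}\le(1-\beta_k)N_k+CE_k$.
\end{proof}

Once the multipliers are bounded, global convergence follows along standard lines; cf.\ \cite{BCN,BCRZ}.

\begin{theorem}\label{thm.global}
Suppose Assumption~\ref{ass} holds for a run of Algorithm~\ref{alg} and that $\{y_k\}$ is bounded, as it is under \eqref{eq.safe}. Then $\{\tau_k\}$ and $\{\alpha_k\}$ are bounded away from zero, and $d_k$, $\delta_k$, $c_k$ and $\nabla_x\Lag_k$ all tend to zero.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.basic}, the sequences $\{W_k\}$, $\{d_k\}$ and $\{\delta_k\}$ are bounded. Then \eqref{eq.SQP}, \eqref{eq.zeta} and \eqref{eq.d} give
\[
d_k^TW_kd_k\ge\zeta\|d_k\|^2-C\|c_k\|,\qquad g_k^Td_k+d_k^TW_kd_k=(y_k+\delta_k)^Tc_k\le C\|c_k\|.
\]
So the denominator in \eqref{eq.tau} is at most $C\|c_k\|_1$, and $\{\tau_k\}$ is bounded away from zero. By \eqref{eq.Deltal}, it follows that $\|d_k\|^2+\|c_k\|\le C\Delta l_k$.

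If $\alpha_k<1$, then the step size $\alpha_k/\nu_\alpha$ was rejected. Since $s_k\to0$, the rejected trial point lies in $\X$ when $k$ is large. Comparing \eqref{eq.taylor} with \eqref{eq.strong} then gives $(1-\eta)\Delta l_k<C\alpha_k\|d_k\|^2$. Hence $\{\alpha_k\}$, and with it $\{\beta_k\}$, is bounded away from zero. Lemma~\ref{lem.sum} now shows that $\Delta l_k\to0$, so $d_k\to0$ and $c_k\to0$. Finally, \eqref{eq.SQP} gives $\nabla_x\Lag_{k+1}=(1-\beta_k)\nabla_x\Lag_k+O(\|d_k\|)$. Thus $\nabla_x\Lag_k\to0$, and $\delta_k\to0$ by \eqref{eq.delta}.
\end{proof}

\begin{theorem}\label{thm.local}
In the setting of Theorem~\ref{thm.global}, suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\lambda_k=0$ for all large $k$;
\item[(ii)] $\{w_k\}$ has an accumulation point $w^*$ such that $u^T\nabla^2_{xx}\Lag(w^*)u>\zeta\|u\|^2$ for all $u\ne0$ with $\nabla c(x^*)^Tu=0$.
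\end{itemize}
Then $\alpha_k=\beta_k=1$ for all large $k$, and $\{w_k\}$ converges Q-quadratically to a stationary point.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm.global}, $w_{k+1}-w_k\to0$ and all accumulation points are stationary. Under (ii), the Jacobian of the optimality conditions is nonsingular at $w^*$, so $w^*$ is an isolated stationary point. If $w_k\not\to w^*$, the iterates would visit every sufficiently small closed shell $\{\epsilon\le\|w-w^*\|\le2\epsilon\}$ infinitely often, and would accumulate there, which is impossible. Thus $w_k\to w^*$, and (i) holds by continuity.

Assume (i), and let $\Delta_k=\|(d_k,\delta_k)\|$. If $k$ is large and $\alpha_k=1$, then iteration $k$ is a Newton step, and Taylor's theorem gives $\|\nabla_x\Lag_{k+1}\|+\|c_{k+1}\|\le C\|d_k\|\Delta_k$. By \eqref{eq.d} and \eqref{eq.delta}, there is a constant $C_2$ such that, for these $k$,
\begin{equation}\label{eq.quad}
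\Delta_{k+1}\le C_2\|d_k\|\Delta_k.
\end{equation}
The test in Line~\ref{line.test} is passed infinitely often, because otherwise $\gamma_k$ would eventually be a positive constant while $d_k\to0$. For large $k$ we also have $C_2\Delta_k\le\nu_\gamma$. If the test is passed at such an index, then $\|d_{k+1}\|\le\nu_\gamma\gamma_k=\gamma_{k+1}$ by \eqref{eq.quad}. By induction it is passed at all later iterations, and there $\Delta_{k+1}\le C_2\Delta_k^2$. So $\{w_k\}$ has a limit $w^*$. For large $k$, $\|w_{k+1}-w^*\|\le2\Delta_{k+1}\le2C_2\Delta_k^2$ and $\Delta_k\le2\|w_k-w^*\|$, which gives the rate.
\end{proof}

\begin{remark}
Under \eqref{eq.safe}, case (i) gives Algorithm~\ref{alg} a guarantee of the type of \cite[Theorem 6.5]{BBS} for deterministic problems. It needs neither the bounds on $W_k$ and on the matrix in \eqref{eq.SQP} nor the error bound \cite[Assumption 5.1]{BBS}. Theorems~\ref{thm.bounded} and~\ref{thm.global} use only that the matrices $H_k$ are symmetric and bounded. They therefore also hold for bounded subsampled Hessians of the objective, whatever the batch size.
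\end{remark}

\section{Necessity of the Condition on the Dual Step}\label{sec.necessity}

We now show that Algorithm~\ref{alg} fails for every rule that violates \eqref{eq.safe}. Its parameters are arbitrary and fixed throughout. Both examples have the form
\begin{equation}\label{eq.flat}
x=(u,v)\in\R^{n-m}\times\R^m,\qquad f=f(u),\qquad c(x)=K(u)^{-1}v,
\end{equation}
where $K$ is an invertible matrix that depends affinely on $u$ in the relevant region. We write $K'[\xi]$ for its derivative in the direction $\xi$. The level sets of such constraints are flat, so the multipliers do not affect the reduced Hessian.

\begin{lemma}\label{lem.flat}
Consider \eqref{eq.flat} at a point $(x,y)$ near which $K$ is affine, and let $p=K^{-T}y$. The null space of the Jacobian consists of the vectors $(\xi,K'[\xi]c)$, and on such a vector the quadratic form of $\nabla^2_{xx}\Lag$ equals $\xi^T\nabla^2f(u)\xi$. A solution $d=(d^u,d^v)$, $\delta$ of \eqref{eq.SQP} without a shift satisfies
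\begin{equation}\label{eq.flatstep}
\xi^T(\nabla f+\nabla^2f\,d^u)=-p^TK'[\xi]c\quad\text{for all }\xi,\qquad y+\delta=K'[d^u]^Tp.
\end{equation}
If $K$ is affine on the segment from $u$ to $u+\alpha d^u$, then
\begin{equation}\label{eq.flatc}
c(x+\alpha d)=c-\alpha K(u+\alpha d^u)^{-1}K(u)c.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $Kc=v$ along $z=(\xi,\chi)$ gives $KJz=\chi-K'[\xi]c$. Let $S=\sum_iy_i\nabla^2c_i$. Differentiating once more along $\tilde z=(\tilde\xi,\tilde\chi)$ and multiplying by $p^T$ gives
\[
z^TS\tilde z=-p^TK'[\xi]J\tilde z-p^TK'[\tilde\xi]Jz.
\]
These two identities prove the claims about the null space. Taking $\tilde z=d$ and using $Jd=-c$, the first block row of \eqref{eq.SQP} becomes
\[
\xi^T(\nabla f+\nabla^2f\,d^u)+p^TK'[\xi]c+(y+\delta-K'[d^u]^Tp)^TJz=0\quad\text{for all }z.
\]
Since $\xi$ and $Jz$ can be chosen independently, \eqref{eq.flatstep} follows. Finally, $Jd=-c$ means that $d^v=K'[d^u]c-Kc$. Hence $v+\alpha d^v=K(u+\alpha d^u)c-\alpha K(u)c$, which is \eqref{eq.flatc}.
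\end{proof}

\subsection{Rules with $b(0)>0$}

This case includes the full dual step of \cite{BBS}.

\begin{theorem}\label{thm.full}
If $b(0)>0$, there are a $C^\infty$ problem with $n=2$ and $m=1$ and a run of Algorithm~\ref{alg} that satisfies Assumption~\ref{ass}, has $\lambda_k=0$ for all $k$, and has $\{x_k\}$ converging to an infeasible point.
\end{theorem}

\begin{proof}
Let $f=\zeta u^2$, and let $K$ be smooth and positive with $K(u)=u$ for $u\ge\frac12$. Write $Y_k=-y_k$, and start from $u_0=v_0=1$ with $Y_0$ large. We show by induction that
\[
u_k\in[1,2],\qquad c_k\in[\tfrac12,1],\qquad Y_k\ge2^kY_0.
\]
Suppose this holds up to index $k$. The reduced Hessian is $2\zeta/(1+c_k^2)\ge\zeta$, so $\lambda_k=0$. By \eqref{eq.flatstep}, for $Y_0$ large,
\[
d_k^u=\frac{Y_kc_k}{2\zeta u_k}-u_k\ge\frac{Y_k}{16\zeta}>\max\{1,\gamma_0\},\qquad Y_{k+1}\ge\Big(\min_{[0,1]}b\Big)\frac{Y_kd_k^u}{u_k}\ge2Y_k.
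\]
In particular, Line~\ref{line.search} is used. The objective increases along $d_k$, and \eqref{eq.flatc} gives $(1-\alpha_k)c_k\le c_{k+1}\le c_k$. So \eqref{eq.strong} implies that $\mu\alpha_k\|d_k\|^2\le c_k\le1$, and hence
\[
\alpha_k\le\alpha_kd_k^u\le\frac{16\zeta}{\mu\,2^kY_0}.
\]
For $Y_0\ge64\zeta/\mu$ these bounds sum to at most $\frac12$. Thus $u_{k+1}\le\frac32$ and $c_{k+1}\ge\frac12$, which completes the induction. The sequences $\{u_k\}$ and $\{c_k\}$ are monotone, so $x_k=(u_k,u_kc_k)$ converges to a point where $c\ge\frac12$. Assumption~\ref{ass} holds because $\nabla c$ never vanishes.
\end{proof}

\subsection{Rules with $b(0)=0$ and $b'(0)\notin\{0,1\}$}

Here the iterates circle along an infeasible level set of $c$, and the multipliers grow by a roughly constant factor on each revolution. We use the following elementary consequence of Lyapunov stability.

\begin{lemma}\label{lem.trap}
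Let $V$ be a $C^1$ vector field with $V(z^*)=0$, and suppose that all eigenvalues of $V'(z^*)$ have negative real parts. Then $z^*$ has arbitrarily small compact neighborhoods $\B$ with the following property. For some $\bar h>0$, we have $z+h(V(z)+e)\in\B$ whenever $z\in\B$, $0\le h\le\bar h$ and $\|e\|\le\bar h$.
\end{lemma}

\begin{proof}
Take $z^*=0$. By Lyapunov's theorem there are an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, and constants $a,L>0$ such that $(z,V(z))\le-a|z|^2$ and $|V(z)|\le L|z|$ on every small ball $\B=\{|z|\le r\}$. For $h\le a/L^2$ this gives $|z+hV(z)|\le(1-ah/2)r$ on $\B$. The claim follows as soon as $|e|\le ar/2$.
\end{proof}

\begin{theorem}\label{thm.slope}
If $b(0)=0$ and $\theta:=b'(0)\notin\{0,1\}$, there are a polynomial problem with $n=6$, $m=4$ and a convex objective, and a run of Algorithm~\ref{alg} that satisfies Assumption~\ref{ass}, such that $\lambda_k=0$ for all $k$, $\{x_k\}$ is bounded, and $\inf_k\|c_k\|>0$.
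\end{theorem}

\begin{proof}
\emph{Step 1: the problem.} Identify $\R^2$ with $\mathbb C$, so that the inner product is $\langle z,z'\rangle=\re(\bar zz')$. Define $a\in\R$ and $Q^*,D,\varrho\in\mathbb C$ by
\[
a=\frac2{\theta(\theta-1)},\qquad Q^*=-1+i,\qquad D=Q^*-\frac{2i}\theta,\qquad\bar\varrho=-\frac{i(\theta-1)}D.
\]
Let $\ell$ be a large even integer, to be fixed in Step 3, and let $M=2^\ell\zeta$. In \eqref{eq.flat}, take $u\in\mathbb C$ and
\[
f(u)=M\Big(\frac{|u|^\ell}\ell+\im u\Big),\qquad
K(u)=\begin{bmatrix}1&0&0\\0&1&a\,(iu)^T\\\varrho u&u&I_2\end{bmatrix}\in\R^{4\times4},
\]
where $u$, $iu$ and $\varrho u$ are read as columns in $\R^2$. Then $\det K=1-a\langle iu,u\rangle=1$. So $c$ is a polynomial whose Jacobian has full row rank everywhere. The objective is convex and bounded below.

\emph{Step 2: the multipliers.} Write $p=K^{-T}y=(p_1,q,P)$ and $y=(y^{(1)},y^{(2)},Y)$, with $P,Y\in\mathbb C$. Then
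\[
q=y^{(2)}-\langle u,Y\rangle,\qquad P=Y-iaqu,\qquad K'[\xi]^Tp=\big(\langle\xi,\bar\varrho P\rangle,\ \langle\xi,P\rangle,\ iaq\xi\big).
\]
Consider an iteration without a shift, and let $s=\alpha_kd_k^u$ and $\theta_k=\beta_k/\alpha_k$. By \eqref{eq.flatstep}, $y_{k+1}=(1-\beta_k)y_k+\theta_kK'[s]^Tp_k$. Using $\langle s,iu\rangle+\langle u,is\rangle=0$, we obtain the exact recursions
\begin{equation}\label{eq.qY}
q_{k+1}=(1-\beta_k)q_k+(\theta_k-1+\beta_k)\langle s,Y_k\rangle,\qquad Y_{k+1}=(1-\beta_k)Y_k+i\theta_kaq_ks.
\end{equation}
For small steps, $Y$ drives $q$ with weight $\theta-1$, and $q$ drives $Y$ with weight $\theta$. This feedback loop is broken exactly when $\theta\in\{0,1\}$.

\emph{Step 3: the limiting dynamics.} Define the state $z=(r,Q)\in\R\times\mathbb C$ by $r=|u|$ and $Q=(\theta-1)Y\bar u/q$. With $\iota=1/(\ell-1)$, put
\[
F(z)=\frac{Q/r^2-2i/\theta}D,\qquad\Lambda(z)=-\iota\im F+i\re F.
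\]
The definitions give $-\bar\varrho P=iquF$. For $u\neq0$, the Hessian of $f$ has the eigenvectors $u$ and $iu$, with eigenvalues $Mr^{\ell-2}/\iota$ and $Mr^{\ell-2}$. Therefore
\begin{equation}\label{eq.force}
(\nabla^2f)^{-1}(-\bar\varrho P)=\frac q{Mr^{\ell-2}}\,u\,\Lambda(z).
\end{equation}
Suppose that $\dot u=\Lambda u$, $\dot q=(\theta-1)\langle\dot u,Y\rangle$ and $\dot Y=i\theta aq\dot u$. Then $\dot q=q\langle\Lambda,Q\rangle$, and the chain rule gives $\dot z=V(z)$, where
\[
V(z)=\Big(r\re\Lambda,\ \ 2ir^2\Lambda+Q\big(\bar\Lambda-\langle\Lambda,Q\rangle\big)\Big).
\]
At $z^*=(1,Q^*)$ we have $F=1$, $\Lambda=i$, $\langle\Lambda,Q\rangle=1$ and $V=0$, for every $\iota$. For $\iota=0$ the field is $V=\big(0,\ \re F\cdot(-2r^2-iQ-Q\im Q)\big)$. Its Jacobian at $z^*$, in the coordinates $(r,\re Q,\im Q)$, is
\[
\begin{bmatrix}0&0&0\\-4&-1&2\\0&-1&-2\end{bmatrix}.
\]
This matrix has two eigenvalues with real part $-\frac32$. It also has the simple eigenvalue $0$, with left eigenvector $(1,0,0)$ and right eigenvector $(1,-2,1)$. The derivative of $F$ along the right eigenvector is $(-2+i-2Q^*)/D=-i/D$. Since $\re D=-1$, the imaginary part of this number is $1/|D|^2$. The first component of $V$ is $-\iota r\im F$, so for small $\iota>0$ the zero eigenvalue moves to $-\iota/|D|^2+O(\iota^2)$.

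Fix $\ell$ so large that all eigenvalues of $V'(z^*)$ have negative real parts. Then fix a set $\B$ as in Lemma~\ref{lem.trap} on which $\frac12\le r\le2$, $|\Lambda-i|\le\frac12$ and $\langle\Lambda,Q\rangle\ge\frac34$.

\emph{Step 4: the run.} Let $\epsilon>0$ be small. From now on, the constants in $O(\cdot)$ do not depend on $\epsilon$ or on the iteration indices. Choose $(x_0,y_0)$ so that
\[
u_0=1,\qquad c_0=(\epsilon,0,0,0),\qquad q_0=\epsilon^{-2},\qquad Q_0=Q^*.
\]
We show by induction that, for all $j$,
\begin{equation}\label{eq.induction}
z_j\in\B,\qquad q_j\ge\epsilon^{-2},\qquad\|c_j-c_0\|\le\epsilon^{3/2}.
\end{equation}
Suppose that \eqref{eq.induction} holds for all $j\le k$, and consider any such $j$. We have $\nabla^2f(u_j)\succeq4\zeta I$ and $c_j=O(\epsilon)$, so $\lambda_j=0$ by Lemma~\ref{lem.flat}. Since $P_j=O(q_j)$ and $\nabla f(u_j)=O(1)=O(\epsilon^2q_j)$, \eqref{eq.flatstep} gives $\nabla^2f(u_j)\,d_j^u=-\epsilon\bar\varrho P_j+O(\epsilon^{3/2}q_j)$. By \eqref{eq.force},
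\begin{equation}\label{eq.h}
\alpha_jd_j^u=h_ju_j\big(\Lambda(z_j)+O(\sqrt\epsilon)\big),\qquad\text{where }h_j:=\frac{\alpha_j\epsilon q_j}{Mr_j^{\ell-2}}.
\end{equation}
In particular $1/\|d_j\|=O(\epsilon)$, so iterations $0,\dots,k$ all use Line~\ref{line.search}.

We next show that the steps are short. Since $\nabla f(u_0)=M(1+i)$, \eqref{eq.h} gives $g_0^Td_0=\epsilon^{-1}(1+O(\sqrt\epsilon))$. Then $\Delta l_0\ge0$ forces $\tau_0=O(\epsilon^2)$. With $f_{\inf}=\min f$, it follows that $\Psi_0\le2\epsilon$. Inequality \eqref{eq.Psi}, which uses only \eqref{eq.strong} and the monotonicity of $\{\tau_j\}$, now gives $\mu\|s_j\|^2\le2\epsilon$. Consequently,
\[
h_j=O(\sqrt\epsilon),\qquad\alpha_j=O(\epsilon h_j),\qquad\beta_j=O(\epsilon h_j),\qquad\theta_j=\theta+O(\epsilon).
\]
Substituting these bounds and \eqref{eq.h} into \eqref{eq.qY}, and writing $\Lambda=\Lambda(z_j)$, we find
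\[
q_{j+1}=q_j+h_jq_j\big(\langle\Lambda,Q_j\rangle+O(\sqrt\epsilon)\big),\qquad Y_{j+1}=Y_j+h_jq_j\big(i\theta a\Lambda u_j+O(\sqrt\epsilon)\big).
\]
Together with \eqref{eq.h} and the chain rule computation in Step 3, this gives
\[
z_{j+1}=z_j+h_j\big(V(z_j)+O(\sqrt\epsilon)\big).
\]
Lemma~\ref{lem.trap} shows that $z_{k+1}\in\B$. Moreover $q_{j+1}\ge(1+h_j/2)q_j$, so $q_{k+1}\ge\epsilon^{-2}$ and $h_j/q_j\le4(1/q_j-1/q_{j+1})$. Hence
\[
\sum_{j\le k}\alpha_j=O\Big(\frac1\epsilon\sum_{j\le k}\frac{h_j}{q_j}\Big)=O\Big(\frac1{\epsilon q_0}\Big)=O(\epsilon).
\]
By \eqref{eq.flatc}, $c_{j+1}-c_j=O(\epsilon\alpha_j)$. Thus $\|c_{k+1}-c_0\|=O(\epsilon^2)\le\epsilon^{3/2}$, which completes the induction.

By \eqref{eq.induction}, the iterates $x_k=(u_k,K(u_k)c_k)$ are bounded, so Assumption~\ref{ass} holds. Also $\|c_k\|\ge\epsilon/2$ for all $k$.
\end{proof}

\subsection{Classification of Dual Step Rules}

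We can now answer the question posed in the introduction.

\begin{theorem}\label{thm.main}
Fix a dual step rule $b$ and the other parameters of Algorithm~\ref{alg}. Call a run, on any problem and from any starting point, \emph{admissible} if it satisfies Assumption~\ref{ass}. The following are equivalent:
\begin{itemize}
\item[(i)] $b(0)=0$ and $b'(0)\in\{0,1\}$;
\item[(ii)] $\{y_k\}$ is bounded in every admissible run;
\item[(iii)] $\|\nabla_x\Lag_k\|+\|c_k\|\to0$ in every admissible run.
\end{itemize}
If only problems with $m=1$ are considered, the equivalence holds with (i) replaced by $b(0)=0$. Both statements remain true if admissible runs are also required to have bounded primal iterates and $\lambda_k=0$ for all $k$.
\end{theorem}

\begin{proof}
In each version, (i) implies (ii) by Theorem~\ref{thm.bounded}, and (ii) implies (iii) by Theorem~\ref{thm.global}. If (i) fails, then (iii) fails by Theorem~\ref{thm.full} or Theorem~\ref{thm.slope}. For $m=1$, only Theorem~\ref{thm.full} is needed.
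\end{proof}

\section{Final Remarks}\label{sec.final}

For exact-Hessian line search SQP, boundedness of the matrices $W_k$ is a substantive hypothesis, and the method can cycle on a well-posed problem without it. Two changes, neither of which needs an additional evaluation or linear solve, make boundedness a consequence of the algorithm. One is a quadratic term in the sufficient decrease condition. The other is a dual step size that, for short steps, either agrees with the primal step size to first order or is of second order in it. Neither change suffices alone.

Our examples show what can happen, and we have not studied how often it happens in practice. Unlike the cycle in Theorem~\ref{thm.cycle}, the runs in Section~\ref{sec.necessity} start from large multipliers. We do not know whether slopes $b'(0)\notin\{0,1\}$ already fail with two or three constraints. Inequality constraints, and merit functions that depend on the multipliers, are not covered by our results.

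\begin{thebibliography}{99}\small

\bibitem{BBS} A.~S. Berahas, R.~Bollapragada, and J.~Shi. Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees. arXiv:2406.11144, 2024.

\bibitem{BCRZ} A.~S. Berahas, F.~E. Curtis, D.~Robinson, and B.~Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. \emph{SIAM J. Optim.}, 31:1352--1379, 2021.

\bibitem{BCN} R.~H. Byrd, F.~E. Curtis, and J.~Nocedal. An inexact SQP method for equality constrained optimization. \emph{SIAM J. Optim.}, 19:351--369, 2008.

\bibitem{BMN} R.~H. Byrd, M.~Marazzi, and J.~Nocedal. On the convergence of Newton iterations to non-stationary points. \emph{Math. Program.}, 99:127--148, 2004.

\bibitem{Chamberlain} R.~M. Chamberlain. Some examples of cycling in variable metric methods for constrained minimization. \emph{Math. Program.}, 16:378--383, 1979.

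\bibitem{DGG} R.~De~Leone, M.~Gaudioso, and L.~Grippo. Stopping criteria for linesearch methods without derivatives. \emph{Math. Program.}, 30:285--300, 1984.

\bibitem{GNMN} Y.~Gao, M.~K. Ng, M.~W. Mahoney, and S.~Na. Online inference of constrained optimization: primal-dual optimality and sequential quadratic programming. arXiv:2512.08948, 2025.

\bibitem{GLL} L.~Grippo, F.~Lampariello, and S.~Lucidi. A class of nonmonotone stabilization methods in unconstrained optimization. \emph{Numer. Math.}, 59:779--805, 1991.

\bibitem{HHY} G.~Haeser, O.~Hinder, and Y.~Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. \emph{Math. Program.}, 186:257--288, 2021.

\bibitem{Han} S.-P. Han. A globally convergent method for nonlinear programming. \emph{J. Optim. Theory Appl.}, 22:297--309, 1977.

\bibitem{HNMK} I.~Hong, S.~Na, M.~W. Mahoney, and M.~Kolar. Constrained optimization via exact augmented Lagrangian and randomized iterative sketching. In \emph{Proceedings of the 40th International Conference on Machine Learning}, 2023. arXiv:2305.18379.

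\bibitem{NW} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{Solodov} M.~V. Solodov. Global convergence of an SQP method without boundedness assumptions on any of the iterative sequences. \emph{Math. Program.}, 118:1--12, 2009.

\bibitem{WB00} A.~W\"achter and L.~T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. \emph{Math. Program.}, 88(3), 2000.

\bibitem{WB05} A.~W\"achter and L.~T. Biegler. Line search filter methods for nonlinear programming: motivation and global convergence. \emph{SIAM J. Optim.}, 16:1--31, 2005.

\bibitem{Wilson} R.~B. Wilson. \emph{A Simplicial Algorithm for Concave Programming}. PhD thesis, Harvard University, 1963.

\end{thebibliography}

\end{document}
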